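# Deniable Clicks Are (Nearly) Free in Stochastic Multi-Arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

For bandits with binary rewards, differential privacy consists of two inequalities. One, with parameter $\epsilon_1$, lets a user deny a click. The other, with parameter $\epsilon_0$, lets a user deny a non-click. We ask which of them causes regret, and show that the familiar $k\log T/\epsilon$ penalty comes entirely from the second. With $k$ arms and horizon $T$, the minimax regret is of order $\sqrt{kT}+k/\epsilon_1+(k/\epsilon_0)\log(1+\epsilon_0T/k)$, capped at $T$. Protecting clicks leaves the optimal asymptotic constant unchanged exactly when $\epsilon_1\log T\to\infty$. Far below this threshold it costs $(1+o(1))/\epsilon_1$ per suboptimal arm, whatever the gap. The same distinction decides whether Thompson sampling can run on private counts without added exploration.

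## 1 INTRODUCTION

In a stochastic bandit problem, a learner shows one of $k$ arms to each of $T$ users and sees whether the user clicks. Arm $a$ is clicked with unknown probability $\mu_a$. The regret is the expected number of clicks lost relative to the best arm, whose mean is $\mu^*$. With $\Delta_a=\mu^*-\mu_a$, the optimal regret without privacy is asymptotically $\sum_{a:\Delta_a>0}\Delta_a\log T/\mathrm{kl}(\mu_a,\mu^*)$ [15]. Both upper confidence bound (UCB) sampling [10] and Thompson sampling [2, 13] attain it.

Mishra and Thakurta [16] gave $\epsilon$-differentially private versions of these two algorithms. They widened the confidence bounds of UCB, added forced exploration to Thompson sampling, and asked whether the latter change is needed. Shariff and Sheffet [18] showed that privacy forces regret $\Omega(k\log T/\epsilon)$, and matching upper bounds followed [17, 12, 5, 11]. The sharpest result we know is that of Azize et al. [7]. They prove an asymptotic lower bound in which $\mathrm{kl}$ is replaced by a smaller divergence $d_\epsilon$, and match it within any fixed factor greater than one.

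These works limit the evidence *for* a click and the evidence *against* a click by the same amount. We give the two limits separate parameters and determine the cost of each.

The costs differ for a reason suggested by the discussion of downward bias in [16]. An underestimated arm stops being pulled, so the error persists. An overestimated arm is pulled again, so the error is corrected. To make non-clicks deniable, an algorithm must sometimes treat a good arm as bad, and it has to drive the probability of this down to about $1/T$. To make clicks deniable, it only has to treat a bad arm as good for a while.

**Practical motivation.** The motivating example of [16] is a user who clicks on an advertisement for a divorce lawyer. The harm comes from an observer becoming confident that she clicked. Under our definition, no output multiplies the odds of that click by more than $e^{\epsilon_1}$, even for an observer who knows all other rewards.

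Our results can be used in two ways. A system can keep ordinary $\epsilon$-differential privacy and let $\epsilon_1$ tend to zero, at no first-order cost in regret. Alternatively, if revealing non-clicks is acceptable, it can protect only clicks and recover the non-private constant. For the means $0.9$ and $0.4$ simulated in [16] and $\epsilon=0.1$, the second choice divides the optimal asymptotic regret by about $15$. It is unsuitable when some users' non-clicks would expose another user's click.

### 1.1 Our Contributions

- ***UCB sampling with deniable clicks [Section 3].*** For every pair $(\epsilon_1,\epsilon_0)$ we give an algorithm with the worst-case regret stated in the abstract. If $\epsilon_1\log T\to\infty$, it attains the constant of [7] for $\epsilon_0$, which is the Lai–Robbins constant when $\epsilon_0=\infty$. If $\epsilon_1\log T\to0$, it loses at most $(1+o(1))/\epsilon_1$ on each suboptimal arm.
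- ***Matching lower bounds [Section 4].*** The worst-case rate, both constants, and the threshold $\epsilon_1\log T\to\infty$ are optimal. When $\epsilon_1$ is of order exactly $1/\log T$, we determine the order of the regret but not its constant.
- ***Thompson sampling without added exploration [Section 5].*** Thompson sampling attains the Lai–Robbins constant on a suitable counter that protects clicks. It has polynomial regret on *every* accurate horizon-free counter that protects non-clicks. For such counters, this answers the question of [16] separately for each inequality.

One-sided privacy and one-sided noise are due to earlier work on database queries [14, 19]. Direction-dependent parameters also appear in local privacy [1]. We know of no study of bandit regret under these definitions. Concentrated differential privacy is another way to make the privacy term $o(\log T)$ [6], but it permits rare outputs that give strong evidence of a click. We claim no novelty for the special case $\epsilon_1=\epsilon_0$ of our regret rates.

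## 2 BACKGROUND AND PROBLEM DEFINITION

### 2.1 Background on Differential Privacy

Let $\mathcal C$ be the set of $k$ arms. A data set is a sequence $\mathcal D=\langle f_1,\dots,f_T\rangle$ of reward vectors $f_t\in\{0,1\}^{\mathcal C}$. The output $\mathcal A(\mathcal D)\in\mathcal C^T$ of an algorithm is its sequence of pulls. The algorithm is $\epsilon$-differentially private [9] if replacing one reward vector changes the probability of any set of outputs by a factor of at most $e^\epsilon$.

**Definition 1** (Two-parameter privacy)**.** *Let $\epsilon_1,\epsilon_0\in(0,\infty]$. An algorithm is $(\epsilon_1,\epsilon_0)$-private if, whenever $\mathcal D'$ arises from $\mathcal D$ by changing some ones to zeros in a single reward vector, every $\mathcal O\subseteq\mathcal C^T$ satisfies*

$$\Pr[\mathcal A(\mathcal D)\in\mathcal O]\le e^{\epsilon_1}\Pr[\mathcal A(\mathcal D')\in\mathcal O],\tag{1}$$

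$$\Pr[\mathcal A(\mathcal D')\in\mathcal O]\le e^{\epsilon_0}\Pr[\mathcal A(\mathcal D)\in\mathcal O].\tag{2}$$

*An infinite parameter means that its inequality is dropped.*

It is convenient to give each arm a *tape* of rewards, whose $n$-th entry is returned by the $n$-th pull of that arm.

**Lemma 2.** *An algorithm is $(\epsilon_1,\epsilon_0)$-private if and only if (1) and (2) hold for all pairs of tape inputs that differ by changing a single one to zero. Also, $(\epsilon,\epsilon)$-privacy is the same as $\epsilon$-differential privacy.*

*Proof.* For $o\in\mathcal C^T$ and $r\in\{0,1\}^T$, let $\pi(o\mid r)$ be the product over $t$ of the probability of pulling $o_t$ after the history $(o_1,r_1,\dots,o_{t-1},r_{t-1})$. In either input model, the probability of $o$ is $\pi(o\mid r)$, where $r$ lists the entries that $o$ reads.

Changing one reward vector, or one tape entry, changes at most one coordinate of $r$. Conversely, any change of one coordinate can be produced in either model. So in both models privacy says that

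$$\pi(o\mid r)\le e^{\epsilon_1}\pi(o\mid r')\quad\text{and}\quad\pi(o\mid r')\le e^{\epsilon_0}\pi(o\mid r)$$

whenever $r'$ is $r$ with a single one changed to zero. Differential privacy says the same with both parameters equal to $\epsilon$. □

**Skewed Laplace mechanism.** Let $\xi,\xi'$ be independent standard exponential variables. With $1/\infty=0$, put

$$Z=\xi/\epsilon_1-\xi'/\epsilon_0.\tag{3}$$

Unless both parameters are infinite, $Z$ has a density $g(z)$ proportional to $e^{-\epsilon_1z}$ for $z>0$ and to $e^{\epsilon_0z}$ for $z<0$. Thus $g(z-1)\le e^{\epsilon_1}g(z)$ if $\epsilon_1$ is finite, and $g(z)\le e^{\epsilon_0}g(z-1)$ if $\epsilon_0$ is finite. Releasing a sum of bits plus $Z$ therefore satisfies (1) and (2). Both inequalities survive post-processing.

### 2.2 Background on the Private Divergence

Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $z<y$ put $\lambda(z,y)=\log\frac{y(1-z)}{z(1-y)}$, with $\lambda=\infty$ if $z\le0$ or $y=1$. For $\beta\in(0,\infty]$, $y\in[0,1]$ and real $x<y$, define

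$$d_\beta(x,y)=\int_x^y\min\{\beta,\lambda(z,y)\}\,dz.$$

Put $d_\beta(x,y)=0$ for $x\ge y$. Since $\lambda=-\partial_z\mathrm{kl}(z,y)$ decreases in $z$, for $0\le x<y<1$ we have $d_\infty=\mathrm{kl}$ and

$$d_\beta(x,y)=\min_{z\in[x,y]}\{\beta(z-x)+\mathrm{kl}(z,y)\}.\tag{4}$$

This is the divergence of [7]. We use four properties.

- **(D1)** $d_\beta(x,y)$ is nonincreasing in $x$ and nondecreasing in $y$. For $x\le y\le\mu$, we have $d_\beta(x,\mu)\ge d_\beta(x,y)+d_\beta(y,\mu)$.
- **(D2)** $d_{\beta/(1+\eta)}\ge d_\beta/(1+\eta)$ for $\eta>0$.
- **(D3)** $d_\beta(y-\delta,y)\ge\min\{2\delta^2,\beta\delta/2\}$ for $\delta>0$.
- **(D4)** $d_\beta(x,y)=\sup_{0\le\theta<\beta}\{-\theta x-\log(1-y+ye^{-\theta})\}$ for $x\le y$.

The first two are immediate from the integral. For (D3), use $\lambda(z,y)\ge4(y-z)$ and $\min\{\beta,4u\}\ge(u/\delta)\min\{\beta,4\delta\}$ for $0\le u\le\delta$. In (D4) the optimal $\theta$, possibly as a limit, is $\min\{\beta,\lambda(x,y)\}$. So both sides vanish at $x=y$ and have the same derivative in $x$ where finite. Both are infinite when $\beta=\infty$ and either $x<0$ or $x<y=1$.

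### 2.3 Problem Definition

Let $T\ge k\ge2$. Privacy must hold for all inputs. For regret, the rewards are independent Bernoulli variables with means $\mu_a$, so we may use infinite i.i.d. tapes. Fix a best arm $a^*$, let $N_a$ be the number of pulls of $a$, and let $k'$ be the number of suboptimal arms. Define

$$\mathsf{Regret}(T)=\sum_a\Delta_a\mathbb E[N_a],\qquad c^*(\epsilon_0)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{d_{\epsilon_0}(\mu_a,\mu^*)}.$$

In asymptotic statements, $k$, $\epsilon_0$ and the means are fixed, while the algorithm and $\epsilon_1$ may depend on $T$. Logarithms are natural, $\log_+=\max\{0,\log\}$, and $C$ denotes an absolute constant. A term with an infinite privacy parameter in its denominator is zero.

## 3 UCB SAMPLING WITH DENIABLE CLICKS

**Background on private UCB sampling.** Efficient private algorithms release one noisy sum per batch of pulls [17, 12, 5]. Azize et al. [7] pool geometrically growing batches and invert $d_\epsilon$ to get a confidence bound. We use these ideas, with confidence levels that depend on the sample size as in MOSS [3].

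One further observation gives the sharp dependence on $\epsilon_1$. When the noise is mostly upward, the *smallest* of many batch estimates is more informative than their average. A batch of length $m$ from an arm with gap $\Delta$ fails to expose the arm with probability about $e^{-\epsilon_1m\Delta}$. These probabilities multiply. So the arm survives $n$ pulls with probability about $e^{-\epsilon_1n\Delta}$, and costs about $1/\epsilon_1$.

### 3.1 Algorithm and Analysis

The algorithm has a growth parameter $\eta\in(0,1/8]$ and a confidence scale $\tau\in[1,T]$. Put

$$\beta=\frac{\epsilon_0}{1+\eta},\qquad\kappa=\log(1+1/\eta),\qquad w=\lceil\eta^{-2}\rceil.$$

The batch lengths $m_j$ and their partial sums $n_j$ are given by $n_0=0$, $m_j=\lfloor\eta n_{j-1}\rfloor+1$ and $n_j=n_{j-1}+m_j$. Hence

$$(1+\eta)n_{j-1}<n_j\le(1+\eta)n_{j-1}+1,\qquad n_j<(1+1/\eta)m_j.\tag{5}$$

For a noisy sum $Y$ of $n$ rewards, define

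$$\mathsf{UCB}(Y,n,L)=\sup\{y\in[0,1]:n\,d_\beta(Y/n,y)\le L\},\qquad\sup\emptyset=0.$$

---

**Algorithm 1** UCB Sampling with Skewed Noise

**Input:** horizon $T$, arms $\mathcal C$, parameters $\epsilon_1,\epsilon_0,\eta,\tau$.

Set $I_a\leftarrow1$ for every arm. Repeat the following, stopping as soon as $T$ pulls have been made.

1. Choose an arm $a$ with the largest index $I_a$. Let $j$ be the number of its next batch.
2. Pull $a$ for $m_j$ rounds. Let $Y_{a,j}$ be the number of clicks plus a fresh copy of the noise (3).
3. **Single-batch bound:** $U_{a,j}\leftarrow\mathsf{UCB}\big(Y_{a,j},\,m_j,\,2\log_+(\tau/m_j)+\kappa\big)$.
4. **Pooled bound:** $V_{a,j}\leftarrow\mathsf{UCB}\big(\sum_iY_{a,i},\,\sum_im_i,\,\log(T(j+1)^2)+w\kappa\big)$, where $i$ runs over the last $\min\{j,w\}$ batches of $a$.
5. Set $I_a\leftarrow\min\{I_a,U_{a,j},V_{a,j}\}$.

---

#### 3.1.1 Privacy Analysis

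**Theorem 3** (Privacy guarantee)**.** *Algorithm 1 is $(\epsilon_1,\epsilon_0)$-private.*

*Proof.* Fix the tapes and generate $Y_{a,j}$ in advance for all $a$ and all $j\le T$. The batches are fixed disjoint segments of the tapes. Changing a one to zero lowers at most one batch sum, by one. So the array $(Y_{a,j})$ satisfies (1) and (2). The pulls are a function of this array, and Lemma 2 applies. □

#### 3.1.2 Regret Analysis

We first show that the index of the best arm rarely falls far below $\mu^*$. We then bound the time a suboptimal index takes to fall below that level. Write

$$H(\Delta)=\frac{\log(e+\tau\Delta^2)}{\Delta}+\frac{\log(e+\tau\epsilon_0)}{\epsilon_0}.$$

**Theorem 4** (Utility guarantee)**.** *(i) Under Algorithm 1, every suboptimal arm satisfies*

$$\Delta_a\mathbb E[N_a]\le\frac{1+7\eta}{\epsilon_1}+\frac{C}{\eta^4}\cdot\frac T\tau\,H(\Delta_a).$$

*(ii) If $\tau=T/k$, then on every instance*

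$$\mathsf{Regret}(T)\le(1+7\eta)\frac{k-1}{\epsilon_1}+\frac C{\eta^4}\left(\sqrt{kT}+\frac k{\epsilon_0}\log\Big(e+\frac{\epsilon_0T}k\Big)\right).$$

For example, $\eta=1/8$, $\tau=T$ and $\epsilon_0=\infty$ give regret $O(\sum_{a:\Delta_a>0}\log T/\Delta_a)+2k/\epsilon_1$. The privacy term does not grow with $T$.

**Theorem 5** (Exact constants)**.** *Let $\tau\in\{T,T/k\}$ and $\eta=\min\{1/8,\omega^{-1/5}\}$, where*

$$\omega=\min\big\{\log T,\ \max\{\epsilon_1\log T,\ 1/(\epsilon_1\log T)\}\big\}.$$

*(a) If $\epsilon_1\log T\to\infty$, then $\mathsf{Regret}(T)\le(c^*(\epsilon_0)+o(1))\log T$.*

*(b) If $\epsilon_1\log T\to0$, then $\mathsf{Regret}(T)\le(k'+o(1))/\epsilon_1$.*

In the proofs, $Y_{a,j}$, $U_{a,j}$ and $V_{a,j}$ are defined from the infinite tapes whether or not the batch is played. Put $q(\delta)=\min\{2\delta^2,\beta\delta/2\}$.

**Lemma 6.** *Let $Y$ be a $\mathrm{Bin}(n,\mu)$ variable plus at most $r$ independent copies of (3), where $r\ge1$. For $\ell\ge0$ and $\delta>0$,*

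$$\Pr[\mathsf{UCB}(Y,n,\ell+r\kappa)\le\mu-\delta]\le e^{-\ell-nq(\delta)}.$$

*Proof.* For $0\le\theta<\beta$ we have $\mathbb Ee^{-\theta Z}\le(1-\theta/\epsilon_0)^{-1}\le e^\kappa$. The Chernoff bound and (D4) give

$$\Pr[Y\le nx]\le e^{r\kappa-nd_\beta(x,\mu)}\qquad(x<\mu).$$

Let $y=\mu-\delta$. The event $\mathsf{UCB}<y$ is empty if $y\le0$. Otherwise it forces $Y/n$ into the lower half-line $\{x:nd_\beta(x,y)>\ell+r\kappa\}$. Every $x$ in this half-line has $x<y$, so (D1) and (D3) give $nd_\beta(x,\mu)\ge\ell+r\kappa+nq(\delta)$. Taking the supremum over such $x$ shows that $\Pr[\mathsf{UCB}<\mu-\delta]\le e^{-\ell-nq(\delta)}$. Apply this with $\delta'\uparrow\delta$ to include equality. □

Define the shortfall of the best arm by

$$G=\max\Big\{0,\ \mu^*-\min_{j\le T}\min\{U_{a^*,j},V_{a^*,j}\}\Big\}.$$

Then $I_{a^*}\ge\mu^*-G$ throughout the run.

**Lemma 7** (Bound on the shortfall)**.** *For $\delta>0$,*

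$$\Pr[G\ge\delta]\le\frac1T+\frac{12}{\eta\tau q(\delta)},\qquad\mathbb E[G]\le\frac C\eta\Big(\frac1{\sqrt\tau}+\frac1{\epsilon_0\tau}\Big).$$

*Proof.* Lemma 6 and $\sum_{j\ge1}(j+1)^{-2}<1$ give

$$\Pr[G\ge\delta]\le\frac1T+\sum_j\min\{1,m_j/\tau\}^2e^{-m_jq(\delta)}.\tag{6}$$

By (5), the batches shorter than $2^{i+1}$ have total length less than $(1+1/\eta)2^{i+1}$. So at most $3/\eta$ batches have length in $[2^i,2^{i+1})$. Since $\min\{1,u\}^2\le u$, the sum in (6) is at most

$$\frac3{\eta\tau}\sum_{i\ge0}2^{i+1}e^{-2^iq(\delta)}\le\frac{12}{\eta\tau q(\delta)}.$$

Integrating (6) over $\delta\in(0,1]$ gives

$$\mathbb E[G]\le\frac1T+\sum_j\min\{1,m_j/\tau\}^2\Big(\frac1{\sqrt{m_j}}+\frac2{\beta m_j}\Big).$$

Across the dyadic ranges, the summand increases geometrically up to $m_j\approx\tau$ and decreases geometrically afterwards. This proves the second bound. □

For a suboptimal arm $a$, let $J$ be the first $j$ with $\min\{U_{a,j},V_{a,j}\}\le\mu^*-\delta$, and put $M_a(\delta)=n_J$. If $G<\delta$, the arm is never chosen after batch $J$, so $N_a\le M_a(\delta)$. Hence

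$$\mathbb E[N_a]\le\mathbb E[M_a(\delta)]+T\Pr[G\ge\delta].\tag{7}$$

Suppose that $\Pr[J>j]\le ce^{-\rho(n_j-b)}$ whenever $n_j\ge b$. For $u\ge b$, apply this to the first $j$ with $n_j\ge u$ to get $\Pr[n_{J-1}\ge u]\le ce^{-\rho(u-b)}$. Integrating and using (5),

$$\mathbb E[M_a(\delta)]\le(1+\eta)(b+c/\rho)+1.\tag{8}$$

**Lemma 8** (Bound on a suboptimal arm)**.** *$\Delta_a\mathbb E[M_a(\eta\Delta_a)]\le(1+7\eta)/\epsilon_1+C\eta^{-4}H(\Delta_a)$.*

*Proof.* Write $\Delta=\Delta_a$, $q=q(\eta\Delta)$ and $m^*=(2\log_+(\tau q)+\kappa)/q$. Since $\kappa>1>q$, we have $m^*>1/q>1$. So every batch of length $m>m^*$ satisfies $mq>2\log_+(\tau/m)+\kappa$.

Let $x=\mu^*-2\eta\Delta$. By (D1) and (D3), if such a batch has $Y_{a,j}\le mx$, then $U_{a,j}\le\mu^*-\eta\Delta$.

Let $S$ be the number of clicks in the batch and $\theta=\min\{\epsilon_1,8\eta\Delta\}$. For every real $u$ we have $\Pr[Z>u]\le e^{-\theta u}$. By Hoeffding's lemma,

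$$\Pr[Y_{a,j}>mx]\le\mathbb Ee^{\theta(S-mx)}\le e^{-m\theta((1-2\eta)\Delta-\theta/8)}\le e^{-\rho m},\qquad\rho=(1-3\eta)\theta\Delta.$$

Let $b$ be the total length of the batches with $m_j\le m^*$. By (5), $b\le(1+1/\eta)m^*$. The batches are independent, so $\Pr[J>j]\le e^{-\rho(n_j-b)}$ whenever $n_j\ge b$. Now (8) gives

$$\Delta\,\mathbb E[M_a(\eta\Delta)]\le(1+\eta)\Delta b+\frac{1+\eta}{1-3\eta}\Big(\frac1{\epsilon_1}+\frac1{8\eta\Delta}\Big)+\Delta.$$

The fraction $(1+\eta)/(1-3\eta)$ is at most $1+7\eta$. It remains to bound $\Delta b$.

If $q=2\eta^2\Delta^2$, then $\tau q\le\tau\Delta^2$ and $\Delta/q=1/(2\eta^2\Delta)$. Otherwise $\tau q\le\tau\epsilon_0$ and $\Delta/q\le3/(\eta\epsilon_0)$. Since $\kappa\le1/\eta$, both cases give $\Delta m^*\le C\eta^{-3}H(\Delta)$. Hence $\Delta b\le C\eta^{-4}H(\Delta)$. □

*Proof of Theorem 4.* For (i), take $\delta=\eta\Delta_a$ in (7). Apply Lemmas 7 and 8, noting that $\Delta_a/q(\eta\Delta_a)\le C\eta^{-2}H(\Delta_a)$.

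For (ii), separate the arms with $\Delta_a\le\tau^{-1/2}$ and those with $\eta\Delta_a\le G$ from the rest. On every run,

$$\sum_a\Delta_aN_a\le\frac T{\sqrt\tau}+\frac{TG}\eta+\sum_{a:\Delta_a>\tau^{-1/2}}\Delta_aM_a(\eta\Delta_a).$$

Take expectations and use Lemmas 7 and 8. For $\Delta>\tau^{-1/2}$ we have $\log(e+\tau\Delta^2)/\Delta\le2\sqrt\tau$. Substituting $\tau=T/k$ gives the claim. □

*Proof of Theorem 5.* In both cases $\omega\to\infty$, $\eta\to0$ and $\eta^{-4}=o(\omega)$. In case (b), this gives $\eta^{-4}\log T=o(1/\epsilon_1)$, and Theorem 4(i) applies.

In case (a), it gives $w\kappa=o(\log T)$ and $w=o(\epsilon_1\log T)$. Fix a suboptimal arm $a$ and $\delta\in(0,\Delta_a/3)$. Put

$$\bar d=d_{\epsilon_0}(\mu_a+2\delta,\mu^*-\delta),\qquad b=(1+\delta)\log T/\bar d.$$

Let $s_j$ be the number of rewards pooled in $V_{a,j}$. Since $(1+\eta)^w\ge1/\eta$, (5) gives $s_j\ge(1-\eta)n_j$. Also $j\le n_j$. So for large $T$ and every $j$ with $n_j\ge b$,

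$$s_j\bar d/(1+\eta)>\log(T(j+1)^2)+w\kappa.$$

By (D1) and (D2), for such $j$ we have $V_{a,j}\le\mu^*-\delta$ unless the pooled noisy sum exceeds $s_j(\mu_a+2\delta)$. In that case either the clicks exceed their mean by $\delta s_j$, or the noise exceeds $\delta s_j$. Using Hoeffding's inequality and $\mathbb Ee^{\xi/2}=2$, for large $T$,

$$\Pr[J>j]\le e^{-2\delta^2s_j}+2^we^{-\epsilon_1\delta s_j/2}\le2e^{-\rho n_j},\qquad\rho=\min\{\delta^2,\epsilon_1\delta/8\}.$$

Here $1/\rho=o(\log T)$, so (8) gives $\mathbb E[M_a(\delta)]\le(1+o(1))b$. Lemma 7 gives $T\Pr[G\ge\delta]=O(1/\eta)=o(\log T)$. Substitute in (7) and let $\delta\downarrow0$. By monotone convergence, $\bar d\uparrow d_{\epsilon_0}(\mu_a,\mu^*)$. □

## 4 LOWER BOUNDS

**Theorem 9** (Minimax regret)**.** *For all $T\ge k\ge2$ and $\epsilon_1,\epsilon_0\in(0,\infty]$, the minimax regret of $(\epsilon_1,\epsilon_0)$-private algorithms is, up to absolute constants,*

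$$\min\Big\{T,\ \sqrt{kT}+\frac k{\epsilon_1}+\frac k{\epsilon_0}\log\Big(1+\frac{\epsilon_0T}k\Big)\Big\}.$$

Call a sequence of algorithms *consistent* if its regret is $o(T^p)$ for every $p>0$ on every instance.

**Theorem 10** (Instance-wise regret)**.** *Consider a sequence of $(\epsilon_1,\epsilon_0)$-private algorithms and an instance with $\mu^*<1$ and $k'\ge1$.*

*(a) If the sequence is consistent, then $\liminf\mathsf{Regret}(T)/\log T\ge c^*(\epsilon_0)$.*

*(b) If its regret is $o(T)$ on every instance, $\epsilon_1\to0$ and $\epsilon_1T\to\infty$, then $\liminf\epsilon_1\mathsf{Regret}(T)\ge k'$.*

*(c) If it is consistent and $\epsilon_1\log T\not\to\infty$, then $\limsup\mathsf{Regret}(T)/\log T>c^*(\epsilon_0)$.*

Parts (a) and (b) match Theorem 5, and (c) shows that its threshold is sharp. Part (a) is the bound of [7]. We repeat their double change of measure to show that it uses only inequality (2).

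Fix an arm $a$ and the means of the other arms. Write $\Pr_x$ for the law of the run when $\mu_a=x$.

**Lemma 11** (Change of measure)**.** *Let $0\le x<y\le1$ and let $n\ge0$ be an integer.*

*(i) If $\epsilon_1<\infty$, then $\Pr_x[N_a>n]+\Pr_y[N_a\le n]\ge e^{-\epsilon_1n(y-x)}$.*

*(ii) If $\epsilon_0<\infty$, then $\Pr_y[N_a\le n]\ge e^{-\epsilon_0n}\Pr_x[N_a\le n]$.*

*(iii) If $y<1$, $\delta>0$ and $n\ge1$, then for some $c=c(x,y,\epsilon_0,\delta)$,*

$$\Pr\nolimits_y[N_a\le n]\ge e^{-n(d_{\epsilon_0}(x,y)+\delta)}\big(\Pr\nolimits_x[N_a\le n]-c/n\big).$$

*Proof.* Let $h(s)$ be the probability that $N_a\le n$ when the tape of $a$ begins with $s\in\{0,1\}^n$. Later entries do not affect this event. If $s'\le s$ coordinatewise and they differ in $K$ places, Lemma 2 gives, for the respective finite parameters,

$$1-h(s')\ge e^{-\epsilon_1K}(1-h(s)),\qquad h(s)\ge e^{-\epsilon_0K}h(s').$$

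Couple Bernoulli strings $S'\le S$ with means $x$ and $y$, independently across coordinates. Then $K\sim\mathrm{Bin}(n,y-x)$. The first inequality gives $1-h(S')+h(S)\ge e^{-\epsilon_1K}$, and Jensen's inequality proves (i). The second inequality and $K\le n$ prove (ii).

For (iii), let $z$ attain the minimum in (4) for $\beta=\epsilon_0$, and couple $S'\le S$ with means $x$ and $z$. If $\epsilon_0=\infty$, take $z=x$ and read $\epsilon_0K$ as zero. Let $\Lambda$ be the log-likelihood ratio of mean $z$ to mean $y$, evaluated at $S$. Then

$$\Pr\nolimits_y[N_a\le n]\ge\mathbb E[h(S)e^{-\Lambda}]\ge\mathbb E[h(S')e^{-\epsilon_0K-\Lambda}].$$

The variable $\epsilon_0K+\Lambda$ is a sum of $n$ bounded i.i.d. terms with mean $d_{\epsilon_0}(x,y)$. By Chebyshev's inequality, it exceeds $n(d_{\epsilon_0}(x,y)+\delta)$ with probability at most $c/n$. □

*Proof of Theorem 9.* Let $v=\epsilon_0T/k$. If $v\ge1$, then $\log(e+v)\le2\log(1+v)$, and Theorem 4(ii) with $\eta=1/8$ gives the upper bound. If $v<1$, the claimed rate is at least $T\log2$, so the upper bound is trivial.

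For the lower bound, let $R$ be the worst-case regret of a private algorithm. Even without privacy, $R\ge\sqrt{kT}/20$ on Bernoulli instances [4]. We may assume $R\le T/16$.

Give one arm mean $1/2$ and all the others mean $0$. Some arm $a$ of mean $0$ has $\mathbb E[N_a]\le2R/(k-1)$. Let $n=\lfloor4R/(k-1)\rfloor$, so that $n\le\min\{8R/k,T/2\}$. By Markov's inequality, $\Pr_0[N_a>n]\le1/2$.

If $\mu_a$ is raised to $1$, every other arm has gap at least $1/2$. Therefore $\Pr_1[N_a\le n]\le4R/T\le1/4$.

If $\epsilon_1<\infty$, Lemma 11(i) gives $e^{-\epsilon_1n}\le3/4$. Hence $R\ge k\log(4/3)/(8\epsilon_1)$.

If $\epsilon_0<\infty$, put $u=8\epsilon_0R/k$. Lemma 11(ii) gives $4R/T\ge e^{-u}/2$, that is, $ue^u\ge v$. Since $1+ue^u\le e^{2u}$, we get $R\ge k\log(1+v)/(16\epsilon_0)$. The largest of the three lower bounds is at least a third of their sum. □

*Proof of Theorem 10.* Fix a suboptimal arm $a$ and write $d=d_{\epsilon_0}(\mu_a,\mu^*)$. For $y\in(\mu^*,1)$, let $R_y$ be the regret when $\mu_a$ is replaced by $y$. Then

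$$\Pr\nolimits_y[N_a\le T/2]\le\frac{2R_y}{(y-\mu^*)T}.\tag{9}$$

(a) Fix $\gamma\in(0,1)$. Choose $y\in(\mu^*,1)$ and $\delta>0$ such that $(1-\gamma)(d_{\epsilon_0}(\mu_a,y)+\delta)\le(1-\gamma/2)d$. Lemma 11(iii), (9) and consistency give

$$\Pr\nolimits_{\mu_a}\big[N_a\le(1-\gamma)\log T/d\big]\le o(1)+O(T^{-\gamma/2}R_y)\to0.\tag{10}$$

Let $\gamma\downarrow0$ and sum over the arms.

(b) Fix $B>0$ and $y\in(\mu^*,1)$. For large $T$ we have $B/\epsilon_1\le T/2$, and the right side of (9) is $o(1)$. Summing Lemma 11(i) over $0\le n\le B/\epsilon_1$ gives

$$\epsilon_1\mathbb E[N_a]\ge\frac{1-e^{-B(y-\mu_a)}}{y-\mu_a}-o(1).$$

Let $B\to\infty$ and $y\downarrow\mu^*$, multiply by $\Delta_a$, and sum over the arms.

(c) Pass to a subsequence on which $\epsilon_1\log T\le B$ for some finite $B$. Choose $x\in(\mu_a,\mu^*)$ with $d_{\epsilon_0}(x,\mu^*)\le d/3$, and let $n=\lfloor2\log T/d\rfloor$. Applying (10) to the instance in which $a$ has mean $x$ gives $\Pr_x[N_a\le n]\to0$.

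By Lemma 11(i), $\Pr_{\mu_a}[N_a>n]\ge e^{-2B/d}-o(1)$. Together with (10) for the original instance, this gives

$$\mathbb E[N_a]\ge\big(1+e^{-2B/d}-o(1)\big)\log T/d$$

along the subsequence. Multiplying by $\Delta_a$ and summing over the arms proves the claim. □

Theorems 4(ii) and 10(b) also determine a minimax constant. If $\epsilon_1T\to\infty$ and $\epsilon_1\sqrt T\to0$, the minimax regret is $(1+o(1))(k-1)/\epsilon_1$.

## 5 THOMPSON SAMPLING ON PRIVATE COUNTS

**Background on private Thompson sampling.** The algorithm of [16] estimates the gap and makes forced pulls before sampling from noisy Beta posteriors. Hu and Hegde [11] instead shift the posteriors by a bonus that grows with time. We consider the sampler with neither device.

### 5.1 Algorithm and Analysis

A *counter* is a randomized procedure that reads a stream of bits and reports $c_n\in[0,n]$ after $n$ of them, with $c_0=0$. It knows neither the horizon nor the current round of the bandit problem.

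A counter is *accurate* if $c_n/n\to\mu$ almost surely on i.i.d. Bernoulli$(\mu)$ input, for every $\mu\in[0,1]$. It is $(\epsilon_1,\epsilon_0)$-private if its sequence of reports satisfies (1) and (2) when a single input one is changed to zero. For example, the unbounded tree counter of [8], clipped to $[0,n]$, is accurate and $(\epsilon,\epsilon)$-private.

---

**Algorithm 2** Thompson Sampling on a Counter

Give each arm an independent copy of the counter. Write $c_{a,n}$ for the reports of arm $a$. In each round:

1. For each arm $a$, with $n$ pulls so far, draw $\theta_a\sim\mathsf{Beta}(1+c_{a,n},\,1+n-c_{a,n})$ independently.
2. Pull the arm with the largest $\theta_a$ and pass the reward to its counter.

---

**The phantom-click counter.** Fix $\epsilon\in(0,\infty)$ and cut the stream into batches of lengths $1,2,3,\dots$. When batch $i$ ends, release its sum plus an independent variable $Z_i$ with $\Pr[Z_i=z]=(1-e^{-\epsilon})e^{-\epsilon z}$ for $z=0,1,\dots$. Let $c_n$ be the total of the released values plus the number of bits read in the unfinished batch, capped at $n$.

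If $S_n$ is the true count and $j$ batches are complete, then $j\le\sqrt{2n}$ and

$$S_n\le c_n\le S_n+j+Z_1+\dots+Z_j.\tag{11}$$

Since $\mathbb Ee^{\epsilon Z_i/2}\le2$, for each $\delta>0$ we have

$$\Pr[c_n-S_n>\delta n]\le(2e^{\epsilon/2})^{\sqrt{2n}}e^{-\epsilon\delta n/2}.\tag{12}$$

This is summable in $n$, so the counter is accurate.

#### 5.1.1 Privacy Analysis

**Theorem 12** (Privacy guarantee)**.** *Algorithm 2 on an $(\epsilon_1,\epsilon_0)$-private counter is $(\epsilon_1,\epsilon_0)$-private at every horizon. The phantom-click counter is $(\epsilon,\infty)$-private.*

*Proof.* One tape entry affects one counter, and the pulls are a post-processing of the reports. Lemma 2 gives the first claim. For the second, one bit enters one batch sum, and $\Pr[Z_i=z-1]\le e^\epsilon\Pr[Z_i=z]$ for every integer $z$. The reports are a function of the released sums. □

#### 5.1.2 Regret Analysis

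**Theorem 13** (Utility guarantee and its converse)**.** *(i) For every $\epsilon\in(0,\infty)$ and every instance, Algorithm 2 on the phantom-click counter satisfies*

$$\limsup_{T\to\infty}\frac{\mathsf{Regret}(T)}{\log T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu^*)}.$$

*(ii) Let $\epsilon_0<\infty$ and $\gamma\in(0,1)$. There is a two-armed instance on which Algorithm 2, run on any accurate $(\infty,\epsilon_0)$-private counter, has regret $\Omega(T^{1-\gamma})$.*

Both parts use the decomposition of Agrawal and Goyal [2]. Fix $0<x<y<1$, and let $p_n(c)=\Pr[\mathsf{Beta}(1+c,1+n-c)>y]$. This is positive and increasing in $c$. For integer $c$,

$$p_n(c)=\Pr[\mathrm{Bin}(n+1,y)\le c].\tag{13}$$

**Lemma 14.** *For $a\ne a^*$, conditionally on the reports of all counters on their infinite tapes, the expectation of $N_a$ is at most $\log T/\mathrm{kl}(x,y)+W$, where*

$$W=1+\frac1{1-e^{-\mathrm{kl}(x,y)}}+\#\{n:\lceil c_{a,n}\rceil>xn\}+\sum_{n\ge0}\Big(\frac1{p_n(c_{a^*,n})}-1\Big).$$

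*Proof.* First count the pulls of $a$ with $\theta_a>y$. By a union bound over rounds, the $(n+1)$-th pull occurs and is of this kind with probability at most $\min\{1,Tp_n(c_{a,n})\}$. If $\lceil c_{a,n}\rceil\le xn$, then (13) and the Chernoff bound give $p_n(c_{a,n})\le e^{-n\,\mathrm{kl}(x,y)}$. Summing over $n$ accounts for all terms except the last series.

Next count the pulls with $\theta_a\le y$. Condition on the past of a round in which $a^*$ has $n$ pulls. Let $p=p_n(c_{a^*,n})$, and let $P$ be the probability that all other arms draw values at most $y$. Arm $a$ is pulled with $\theta_a\le y$ with probability at most $(1-p)P$. Arm $a^*$ is pulled with probability at least $pP$. So the first probability is at most $1/p-1$ times the second. Sum over rounds, noting that $a^*$ is pulled at most once at each value of $n$. □

*Proof of Theorem 13.* (i) Take $\mu_a<x<y<\mu^*$. It suffices to prove $\mathbb E[W]<\infty$, since we may then let $x\downarrow\mu_a$ and $y\uparrow\mu^*$. The counting term has finite expectation by (12) and Hoeffding's inequality.

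By (11), replacing $c_{a^*,n}$ with $S_n\sim\mathrm{Bin}(n,\mu^*)$ can only increase the series. The resulting series is bounded in [2], and we include a short argument. Choose $z\in(y,\mu^*)$ close enough to $y$ that

$$\zeta=\Big(\frac{\mu^*}y\Big)^z\Big(\frac{1-\mu^*}{1-y}\Big)^{1-z}<1.$$

For $s\ge zn$, (13) shows that $1/p_n(s)-1$ is exponentially small in $n$. For $s<zn$, use $p_n(s)\ge(1-y)\Pr[\mathrm{Bin}(n,y)=s]$ to get

$$\sum_{s<zn}\frac{\Pr[S_n=s]}{p_n(s)}\le\frac{(n+1)\zeta^n}{1-y}.$$

Both contributions are summable in $n$.

(ii) Let $x=1/2$, and choose $y\in(1/2,1)$ with $\mathrm{kl}(x,y)\ge2\epsilon_0/\gamma$. Fix $y<\mu_2<\mu_1<1$.

First run the algorithm on the instance $(0,\mu_2)$, and apply Lemma 14 with $a=1$ and $a^*=2$. By accuracy, the counting term is almost surely finite. Also $c_{2,n}/n\to\mu_2>y$ almost surely, so by (13) the terms of the series eventually decay exponentially. Thus $W$ is almost surely finite, and it does not depend on $T$.

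Choose $b$ with $\Pr[W\le b]\ge1/2$, and let $n=\lfloor2\log T/\mathrm{kl}(x,y)+2b\rfloor$. Markov's inequality, applied conditionally on the reports, gives $\Pr_0[N_1\le n]\ge1/4$.

Now raise the first mean to $\mu_1$. By Theorem 12 and Lemma 11(ii),

$$\Pr\nolimits_{\mu_1}[N_1\le n]\ge\tfrac14e^{-\epsilon_0n}\ge\tfrac14e^{-2\epsilon_0b}\,T^{-\gamma}.$$

On this event the inferior arm is pulled at least $T-n$ times. So the regret on $(\mu_1,\mu_2)$ is $\Omega(T^{1-\gamma})$. □
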